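\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Uniform Error Bound for\\ Operator-Valued Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator-valued Random Fourier Features replace a matrix-valued kernel by an average of independent random matrices. Brault, d'Alch\'e-Buc and Heinonen (2016) bounded the uniform error of this approximation for bounded and for subexponential features. We give a short proof that quotes nothing beyond the Golden--Thompson inequality. Since the spectral weights are positive semi-definite, a single sum of independent matrices dominates the error on a whole ball, and it only remains to integrate over the centre of that ball. The resulting bound is stronger than the original one: its exponent is not divided by the input dimension. The original bound follows with its numerical constants once two defects of its printed statement are repaired. Counterexamples show that neither repair can be omitted.
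\end{abstract}

\section{Introduction}
Operator-valued kernels are used to learn vector-valued functions whose coordinates are coupled, as in multi-task regression \citep{Micchelli2005} or the estimation of vector fields. To make them affordable on large samples, \citet{Brault2016} introduced Operator Random Fourier Features (ORFF), a matrix version of the construction of \citet{Rahimi2007}. Their main theorem is a tail bound of Bernstein type for the approximation error, measured in spectral norm and uniformly over a compact set.

Their proof covers the domain by a net and applies at each anchor the Bernstein inequality of \citet{Koltchinskii2013} for unbounded matrices. To move between anchors, it differentiates under the expectation, estimates the random Lipschitz constant of the error, and applies Markov's inequality to that constant. The two failure probabilities are finally balanced by optimizing the radius of the net.

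We show that positivity makes the study of the Lipschitz constant, and the balancing that comes with it, unnecessary. This note contains (1) a complete proof of a uniform bound in two short lemmas and one integration, with no net, no derivative and no imported concentration inequality, (2) the deduction of the original bound, which is in essence ours raised to the power $2/(d+2)$, and (3) two examples showing that the printed statement needs correction. It fails on very small domains, and it contains a logarithm whose argument changes when the kernel is rescaled.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:orff} fixes the setting. Section~\ref{sec:bound} states the results and applies them to three kernels, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proof} and the counterexamples in Appendix~\ref{app:examples}.

\subsection{Notations}
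We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the spectral norm of a matrix. For real symmetric matrices, $G\preceq H$ means that $H-G$ is positive semi-definite, and $\lmax(H)$ is the largest eigenvalue of $H$. The closed ball of $\R^d$ with centre $y$ and radius $r$ is $B(y,r)$, and $\vol$ is Lebesgue measure.

\subsection{Background}\label{sec:background}
\paragraph{Uniform bounds for Fourier features:}
the argument by a net and a Lipschitz constant is due to \citet{Rahimi2007} and was refined by \citet{Sutherland2015}. \citet[footnote~3]{Sriperumbudur2015} noted a gap in its Lipschitz estimate: the point where the gradient is largest depends on the sample. The same step occurs in \citet{Brault2016}. Our proof has no counterpart of it. \citet{Minh2016} proves uniform convergence in Hilbert--Schmidt norm for bounded operator-valued features. For scalar kernels and their derivatives, \citet{Sriperumbudur2015}, \citet{Szabo2019} and \citet{Chamakh2020} use heavier tools from empirical process theory. These reach the rate $D^{-1/2}$ in the number $D$ of features, without the logarithmic factor that is present here and in \citet{Brault2016}. They do not give the bound in terms of matrix variance considered below.

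\paragraph{Origin of the ingredients:}
replacing a family of functions by pointwise upper bounds is the bracketing method of \citet{Blum1955} and \citet{DeHardt1971}. Controlling a supremum through the size of the set where it is nearly attained goes back to \citet{Salem1954}. The iteration of the Golden--Thompson inequality is that of \citet{Ahlswede2002}. Lemma~\ref{lem:tail} is a variant of the matrix Bernstein inequality of \citet{Koltchinskii2011,Koltchinskii2013}, of which \citet{Kroshnin2024} give sharper forms; we prove the version we need by H\"older's inequality. Our contribution is to combine these ideas through brackets in the semi-definite order.

\section{Operator-valued Random Fourier Features}\label{sec:orff}
Let $K(x,z)=K_0(x-z)$ be a shift-invariant $\R^p$-Mercer kernel on $\R^d$. As in \citet{Brault2016}, it is given with a spectral representation
\begin{equation}\label{eq:spectral}
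K_0(\delta)=\E\left[\cos\inner{\delta,\omega}A(\omega)\right],\qquad \omega\sim\mu,
\end{equation}
where $\mu$ is a probability measure on $\R^d$ and $A(\omega)\succeq0$ is a real symmetric $p\times p$ matrix. We use no other property of $K$. For independent samples $\omega_1,\dots,\omega_D$ from $\mu$, the ORFF approximation and its error are
\[
\tilde K(x,z)=\frac1D\sum_{j=1}^D\cos\inner{x-z,\omega_j}A(\omega_j),
\qquad F(x-z)=\tilde K(x,z)-K(x,z).
\]
Let $\cC\subset\R^d$ be a non-empty compact set of diameter at most $l$. We put $\Delta=\cC-\cC\subset B(0,l)$ and $\norm{F}_\infty=\max_{\delta\in\Delta}\norm{F(\delta)}$. The maximum exists because $F$ is continuous.

\section{Uniform error bound on ORFF approximation}\label{sec:bound}
The proof rests on three observations. (i) Since $A(\omega)\succeq0$, replacing each cosine by its maximum over a small ball can only increase $\tilde K$ in the semi-definite order. (ii) The result is again an average of independent matrices, with nearly the same mean and variance. (iii) A large error at one point is seen by every ball that contains this point, hence by a set of centres of known volume.

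\begin{definition}[Orlicz norm]
For a real random variable $Y$, $\norm{Y}_{\psi_1}$ is the infimum of all $a>0$ such that $\E e^{|Y|/a}\le2$.
\end{definition}

We use the three parameters of \citet{Brault2016}, assumed finite and non-zero:\footnote{We refer throughout to the arXiv version of May 2016. The statement in its Section~3 omits the factor $1/D$ in $\tilde K$ and has a stray sum in $F_j$. We follow the definitions in its Section~2.3 and Appendix~B, under which its $b_D$ equals $b$ for every $D$. If $b=0$, then $\norm{F}_\infty=0$ almost surely. If $b>0$ and $\mu$ has a density, as assumed there, then $m$ and $\sigma_p$ are positive.}
\begin{align*}
b&=\sup_{\delta\in\Delta}\norm{\E\left[\left(\cos\inner{\delta,\omega}A(\omega)-K_0(\delta)\right)^2\right]},\\
m&=4\Bigl(\bigl\lVert\norm{A(\omega)}\bigr\rVert_{\psi_1}+\sup_{\delta\in\Delta}\norm{K_0(\delta)}\Bigr),
\qquad \sigma_p^2=\E\left[\norm{\omega}^2\norm{A(\omega)}^2\right].
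\end{align*}
They always satisfy $b\le m^2/4$ (Appendix~\ref{app:envelope}).

\begin{theorem}\label{th:main}
Let $u=m\log(em^2/b)$. For every $D\ge1$ and every $\epsilon>0$,
\[
\Prob\left\{\norm{F}_\infty\ge\epsilon\right\}\le
2p\left(1+\frac{6\sigma_pl}{\epsilon}\right)^{d}
\exp\left(-D\min\left\{\frac{\epsilon^2}{9b},\frac{\epsilon}{3u}\right\}\right).
\]
\end{theorem}

The main theorem of \citet{Brault2016} is inequality~\eqref{eq:original} below.

\begin{corollary}[The bound of Brault, d'Alch\'e-Buc and Heinonen]\label{cor:original}
Let $\epsilon>0$ and $l_0=(\E\norm{A(\omega)}^2)^{1/2}/\sigma_p$. Suppose that
\begin{equation}\label{eq:size}
l\ge l_0,\qquad\text{or $A$ is constant,}\qquad\text{or }\epsilon\le2\sigma_pl.
\end{equation}
Let $\bar u=2m\log(2^{3/2}m^2/b)$, or more generally let $\bar u$ be any number with $\bar u\ge u$. Then
\begin{equation}\label{eq:original}
\Prob\left\{\norm{F}_\infty\ge\epsilon\right\}\le
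C_d\left(\frac{\sigma_pl}{\epsilon}\right)^{\frac{2}{1+2/d}}
\begin{cases}
\exp\left(-\frac{\epsilon^2D}{8(d+2)\left(b+\epsilon\bar u/6\right)}\right)&\text{if }\bar u\le\frac{2(e-1)b}{\epsilon},\\[4pt]
\exp\left(-\frac{\epsilon D}{(d+2)(e-1)\bar u}\right)&\text{otherwise,}
\end{cases}
\end{equation}
where $C_d=p\left(\left(\frac d2\right)^{\frac{-d}{d+2}}+\left(\frac d2\right)^{\frac{2}{d+2}}\right)2^{\frac{6d+2}{d+2}}$.
\end{corollary}

Both results are proved in Appendix~\ref{app:proof}. Corollary~\ref{cor:original} differs from the printed statement in two places. In each of them the printed statement is false as it stands.

\paragraph{The size of the domain:}
condition~\eqref{eq:size} is absent from the printed statement. But the right-hand side of~\eqref{eq:original} vanishes as $l\to0$, while the error $F(0)$ does not depend on $l$ (Example~\ref{ex:small}). No compact set is excluded by~\eqref{eq:size}, since $l$ is only an upper bound on the diameter. With $\max\{l,l_0\}$ in place of $l$, inequality~\eqref{eq:original} holds for every $\cC$ and every $\epsilon>0$.

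\paragraph{The logarithm:}
the printed value of $\bar u$ is $\bar u_D=2m\log(2^{3/2}m^2/b^2)$. Multiplying $A$ by $\alpha$ multiplies $m$ by $\alpha$ and $b$ by $\alpha^2$. A change of units can therefore give this logarithm any real value, and the bound then fails (Example~\ref{ex:scale}). The invariant ratio is $m^2/b$, as in \citet[Theorem~2.7]{Koltchinskii2011}. Corollary~\ref{cor:original} also covers the printed value whenever $\bar u_D\ge u$, that is, whenever $eb^3\le8m^2$. This includes every kernel normalized so that $b\le3$.

\subsection{Application to some operator-valued kernels}
The three examples of \citet{Brault2016} are built on a Gaussian kernel of bandwidth $\sigma$, so that $\mu=\mathcal N(0,\sigma^{-2}I)$.

\paragraph{Decomposable kernel:}
here $A$ is constant, so~\eqref{eq:size} holds for all $l$ and $\epsilon$.

\paragraph{Curl-free and divergence-free kernels:}
here $p=d$, and $A(\omega)$ is $\omega\omega^\top$ or, for $d\ge2$, $\norm{\omega}^2I-\omega\omega^\top$. In both cases $\norm{A(\omega)}=\norm{\omega}^2$ is a multiple of a chi-squared variable, so $m$ is finite, and
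\[
\E\norm{A(\omega)}^2=\frac{d(d+2)}{\sigma^4},\qquad
\sigma_p^2=\frac{d(d+2)(d+4)}{\sigma^6},\qquad
l_0=\frac{\sigma}{\sqrt{d+4}}.
\]
Thus~\eqref{eq:size} holds for all $\epsilon$ as soon as $l$ is at least half the bandwidth.

\section{Conclusion}\label{sec:conclusion}
Positivity of the spectral weights reduces the uniform convergence of ORFF to a Chernoff bound for a single sum of independent matrices. The division of the exponent by $d+2$ in the original bound came from balancing this exponential tail against the polynomial tail of a Lipschitz constant, and it disappears with that step.

\appendix

\section{Reminder on the trace exponential}
\begin{theorem}[\citealp{Golden1965,Thompson1965}]\label{th:GT}
If $G$ and $H$ are real symmetric matrices of the same size, then $\tr e^{G+H}\le\tr(e^Ge^H)$.
\end{theorem}

\section{Proof of the uniform error bound}\label{app:proof}
Put $t=\epsilon/3$ and $\tau=\min\{t/b,1/u\}$, so that the exponential in Theorem~\ref{th:main} is $e^{-D\tau t}$. For a measurable function $g:\R^d\to[-1,1]$, define
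\[
X_g(\omega)=g(\omega)A(\omega)-\E[gA],\qquad S_g=\frac1D\sum_{j=1}^DX_g(\omega_j).
\]

\subsection{A common envelope}\label{app:envelope}
Write $m=4(a+\kappa)$, where $a$ is the Orlicz norm of $\norm{A}$ and $\kappa=\sup_\Delta\norm{K_0}\ge\norm{K_0(0)}=\norm{\E A}$. Since $-\E A\preceq\E[gA]\preceq\E A$, every $g$ satisfies
\[
\norm{X_g}\le R:=\norm{A}+\kappa.
\]
Jensen's inequality gives $\E e^{4R/m}\le2^{a/(a+\kappa)}e^{\kappa/(a+\kappa)}\le e$. From $x\le e^{x-1}$ we get $R^2\le m^2e^{-2}e^{2R/m}$, and therefore
\begin{equation}\label{eq:moments}
\E\left[R^2e^{2R/m}\right]\le\frac{m^2}{e},\qquad
\E R^2\le m^2e^{-3/2}\le\frac{m^2}{4}.
\end{equation}
In particular $b\le m^2/4$ and $u\ge m$.

\subsection{Bounding a single sum}
\begin{lemma}\label{lem:tail}
If $\norm{\E X_g^2}\le b+mt$, then $\Prob\{\lmax(S_g)\ge2t\}\le pe^{-D\tau t}$.
\end{lemma}

\begin{proof}
Write $X=X_g$ and $\theta=\tau m/2\in(0,1/2]$. For a unit vector $v$, H\"older's inequality and~\eqref{eq:moments} give
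\[
\E\left[\norm{Xv}^2e^{\tau R}\right]
\le\left(\E\norm{Xv}^2\right)^{1-\theta}\left(\E\left[R^2e^{2R/m}\right]\right)^{\theta}
\le(b+mt)\left(\frac{m^2}{eb}\right)^{\theta}.
\]
Since $\tau(b+mt)\le t(1+2\theta)\le te^{2\theta}$, it follows that
\[
\tau\norm{\E\left[X^2e^{\tau R}\right]}\le t\left(\frac{em^2}{b}\right)^{\theta}=te^{\tau u/2}\le2t.
\]
Apply $e^x\le1+x+\frac12x^2e^{|x|}$ to the eigenvalues of $\tau X$. As $\E X=0$, this yields
\[
\E e^{\tau X}\preceq I+\frac{\tau^2}{2}\E\left[X^2e^{\tau R}\right]\preceq e^{\tau t}I.
\]
For the partial sums $H_k=\tau\sum_{j\le k}X(\omega_j)$, Theorem~\ref{th:GT} and independence give
\[
\E\tr e^{H_k}\le\tr\left(\E e^{H_{k-1}}\,\E e^{\tau X}\right)\le e^{\tau t}\,\E\tr e^{H_{k-1}}.
\]
Hence $\E\tr e^{H_D}\le pe^{D\tau t}$. If $\lmax(S_g)\ge2t$, then $\tr e^{H_D}\ge e^{2D\tau t}$, and Markov's inequality concludes.
\end{proof}

\subsection{Dominating the error on a ball}
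Fix a sign $s\in\{-1,1\}$ and the radius $r=t/(2\sigma_p)$. For $\delta,y\in\R^d$, put
\[
f_\delta(\omega)=s\cos\inner{\delta,\omega},\qquad
g_y(\omega)=\max_{\delta'\in B(y,r)}f_{\delta'}(\omega).
\]
Then $S_{f_\delta}=sF(\delta)$. The function $g_y(\omega)$ takes values in $[-1,1]$ and is continuous in $(y,\omega)$.

\begin{lemma}\label{lem:bracket}
If $\delta\in\Delta$ and $\norm{y-\delta}\le r$, then $sF(\delta)\preceq S_{g_y}+tI$ and $\lVert\E X_{g_y}^2\rVert\le b+mt$.
\end{lemma}

\begin{proof}
The ball $B(y,r)$ contains $\delta$ and has diameter $2r$, so $0\le g_y(\omega)-f_\delta(\omega)\le2r\norm{\omega}$. The matrix $W=(g_y-f_\delta)A$ therefore satisfies
\[
W\succeq0,\qquad\E\norm{W}^2\le4r^2\sigma_p^2=t^2.
\]
Hence $X_{g_y}-X_{f_\delta}=W-\E W\succeq-tI$, and averaging over the sample proves the first claim.

For a unit vector $v$ we have $\E\norm{(W-\E W)v}^2\le\E\norm{Wv}^2\le t^2$. The Cauchy--Schwarz inequality and~\eqref{eq:moments} then give
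\[
\E\norm{X_{g_y}v}^2-\E\norm{X_{f_\delta}v}^2
=\E\inner{(W-\E W)v,\,(X_{g_y}+X_{f_\delta})v}
\le2t\sqrt{\E R^2}\le mt.
\]
Since $\delta\in\Delta$, we have $\E\norm{X_{f_\delta}v}^2\le b$, and the second claim follows.
\end{proof}

\subsection{Integrating over the centre}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $U=\Delta+B(0,r)$, a compact subset of $B(0,l+r)$. By Lemma~\ref{lem:bracket}, Lemma~\ref{lem:tail} applies to $g_y$ for every $y\in U$.

Let $\mathcal E_s$ be the event that $\lmax(sF(\delta))\ge3t$ for some $\delta\in\Delta$. On this event, Lemma~\ref{lem:bracket} shows that $\lmax(S_{g_y})\ge2t$ for every $y$ in the ball $B(\delta,r)\subset U$. By Fubini's theorem,
\begin{align*}
\vol B(0,r)\;\Prob(\mathcal E_s)
&\le\E\vol\left\{y\in U:\lmax(S_{g_y})\ge2t\right\}\\
&=\int_U\Prob\left\{\lmax(S_{g_y})\ge2t\right\}dy
\le\vol B(0,l+r)\;pe^{-D\tau t}.
\end{align*}
The ratio of the two volumes is $(1+l/r)^d=(1+6\sigma_pl/\epsilon)^d$. Since $\{\norm{F}_\infty\ge\epsilon\}=\mathcal E_1\cup\mathcal E_{-1}$, the theorem follows.
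\end{proof}

\subsection{Recovering the original bound}
\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $b\le m^2/4$, we have $2m\log(2^{3/2}m^2/b)\ge u$, so it suffices to treat an arbitrary $\bar u\ge u$. Put $P=\Prob\{\norm{F}_\infty\ge\epsilon\}$, $\xi=\sigma_pl/\epsilon$ and $c=2(e-1)\in(3,4)$. The exponential in~\eqref{eq:original} is $e^{-2DJ/(d+2)}$, where
\[
J=\frac{\epsilon^2}{16(b+\epsilon\bar u/6)}\le\frac{\epsilon^2}{16b}\le\frac{\epsilon}{4\bar u}
\quad\text{if }\epsilon\bar u\le cb,
\qquad
J=\frac{\epsilon}{c\bar u}\le\frac{\epsilon^2}{c^2b}\quad\text{otherwise.}
\]
In both cases $J\le\min\{\epsilon^2/(9b),\epsilon/(3u)\}$, so Theorem~\ref{th:main} gives $P\le2p(1+6\xi)^de^{-DJ}$.

Next we check that $P\le(2\xi)^2$. This is trivial if $\epsilon\le2\sigma_pl$. In the other two cases of~\eqref{eq:size}, there is a function $h\ge0$ with
\[
\norm{F}_\infty\le\frac1D\sum_{j=1}^Dh(\omega_j)+\E h,\qquad\E h^2\le\sigma_p^2l^2.
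\]
If $l\ge l_0$, take $h=\norm{A}$. If $A$ is constant, then $F(\delta)=F(\delta)-F(0)$, and we take $h=l\norm{\omega}\norm{A}$. Thus $\E\norm{F}_\infty^2\le4\sigma_p^2l^2$, which gives $P\le(2\xi)^2$.

Finally, since $P\le1$ and $\min\{1,2\xi\}(1+6\xi)\le8\xi$,
\[
P^{\frac{d+2}{2}}=P^{\frac d2}\,P
\le\min\{1,2\xi\}^d\cdot2p(1+6\xi)^de^{-DJ}
\le2p(8\xi)^de^{-DJ}.
\]
Raising this to the power $2/(d+2)$ gives~\eqref{eq:original} with the constant $p^{\frac{2}{d+2}}2^{\frac{6d+2}{d+2}}$. This constant is at most $C_d$, because one of the two powers of $d/2$ in $C_d$ is at least $1$.
\end{proof}

\section{Counterexamples to the printed statement}\label{app:examples}
Both examples use a multiple of the Gaussian curl-free kernel. Take $d=p=D=1$, $\cC=[0,l]$, $\mu=\mathcal N(0,1)$ and $A(\omega)=\alpha\omega^2$ with $\alpha>0$. Then $K_0(\delta)=\alpha(1-\delta^2)e^{-\delta^2/2}$ satisfies the hypotheses of \citet{Brault2016}, with
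\[
m=\frac{44\alpha}{3},\qquad\sigma_p^2=15\alpha^2,\qquad l_0=\frac1{\sqrt5},\qquad b=\alpha^2\beta,
\]
where $\beta\in[2,3]$ depends only on $l$. Since $F(0)=\alpha(\omega_1^2-1)$, for every $l$ we have
\begin{equation}\label{eq:lower}
\Prob\left\{\norm{F}_\infty\ge\epsilon\right\}\ge\Prob\left\{\omega_1^2\ge1+\epsilon/\alpha\right\}>0.
\end{equation}

\begin{example}[Condition~\eqref{eq:size} cannot be omitted]\label{ex:small}
Let $\alpha=\epsilon=1$. Both the printed and the corrected value of $\bar u$ are at least $u>0$, because $b\le3$. With either value, the right-hand side of~\eqref{eq:original} is at most $C_1(\sqrt{15}\,l)^{2/3}$. This contradicts~\eqref{eq:lower} for small $l$.
\end{example}

\begin{example}[The printed logarithm cannot be kept in general]\label{ex:scale}
Let $l=1$, so that~\eqref{eq:size} holds. The quantity
\[
\frac{\bar u_D}{\alpha}=\frac{88}{3}\log\left(2^{3/2}\left(\frac{44}{3\alpha\beta}\right)^2\right)
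\]
takes every real value as $\alpha$ varies. Choose $\alpha$ so that $\bar u_D=\alpha/3$. As $\epsilon\to\infty$, the right-hand side of~\eqref{eq:original} with $\bar u=\bar u_D$ is $O(e^{-\epsilon/((e-1)\alpha)})$, whereas the lower bound in~\eqref{eq:lower} is $e^{-(1+o(1))\epsilon/(2\alpha)}$. Since $e-1<2$, the printed inequality fails for large $\epsilon$.
\end{example}

\end{document}
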